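\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\wf}[1]{\langle #1\rangle}

\title{Maximizing Data in Federated Learning\\ Without Knowing Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Accuracy shaping rewards each participant in federated learning with a model whose quality depends on the data it supplies. Karimireddy, Guo and Jordan showed that this can extract the largest possible amount of data, provided that the server knows every agent's cost. We remove that hypothesis. In the same model, where costs are known among the agents and there are no payments or messages, we construct a feasible and individually rational mechanism that does not depend on the costs and brings every agent within $O(\e)$ of its optimal contribution. If at least one agent would profit from training alone, the guarantee holds at every rationalizable profile, and hence at every pure, mixed or correlated equilibrium. Regret matching then attains it even when each agent knows only its own cost. We also show that the error cannot be zero, that the guarantee cannot extend to coarse correlated equilibria, and that cost-independent rewards which are monotone in the size of the shared pool lose an unbounded factor.
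\end{abstract}

\section{Introduction}

When a jointly trained model is given to everyone, each participant would like the others to pay for the data. \citet{kgj} showed that this temptation can reduce a federation to a single contributor. Their remedy, \emph{accuracy shaping}, raises the accuracy an agent receives just fast enough to cover the cost of each additional data point. Their main theorem states that, as a slack parameter $\e$ tends to zero, no feasible and individually rational mechanism collects more data.

To build these reward curves the server must know, or be able to verify, the costs. Asking does not help, because an agent that overstates its cost obtains the joint model for less data. Later contracts replace the missing information by a prior and concede information rents \citep{wang}. Yet the participants often know much more about one another than the server does. This leads to our question:
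\begin{quote}
\emph{Can a server that sees only how much data each agent submits collect as much as a server that knows all the costs?}
\end{quote}

\paragraph{Motivating example.} A public agency maintains a repository of annotated medical images. The contributing hospitals hire from the same pool of radiologists and understand each other's expenses. The agency cannot audit them and is not allowed to pay for records. It would like to publish one sharing rule that works whatever the expenses are, and whichever equilibrium the hospitals settle on.

\subsection{Contribution and summary of results}

We keep the model, the class of mechanisms and the benchmark of \citet{kgj} (Secs.~\ref{sec:single} and~\ref{sec:multi}). Our results are as follows.
\begin{itemize}
\item The natural cost-independent mechanisms fail. If an agent's reward depends on the others only through their total contribution, and does not decrease with it, then the fraction of the optimum collected can be arbitrarily small (Theorem~\ref{thm:monotone}).
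\item Our main result is a cost-independent mechanism that attains the known-cost optimum up to $O(\e)$, agent by agent (Theorem~\ref{thm:main}). It is deterministic, uses no prior, and works for every $n\ge2$ and every accuracy function of the model.
\item If some agent would profit from training alone, the guarantee holds at all rationalizable profiles. Consequently, agents who know only their own costs reach it through a standard learning rule (Corollary~\ref{cor:learning}).
\item No mechanism can dispense with that agent, make the error zero, or cover all coarse correlated equilibria (Theorem~\ref{thm:limits}).
\end{itemize}
Our mechanism reads information from the low-order digits of the contributions, so it should be seen as a possibility result. Theorem~\ref{thm:limits} shows that increasing sensitivity to small changes in contributions is unavoidable.

\subsection{Related Work}

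\paragraph{Accuracy shaping.} The closest result is Theorem~4.2 of \citet{kgj}, whose reward curve is a building block of ours. Their approach was extended to diverse data by \citet{huang} and to nonlinear utilities by \citet{realfm}. These extensions do not elicit costs.

\paragraph{Data sharing with hidden information.} \citet[App.~B]{kgj} treat two cost types with a known prior, and \citet{wang} optimize contracts for finitely many types. There, types are independent and hidden from the other agents too, so the resulting information rents are consistent with our theorem. \citet{fact} use payments to elicit costs and restore each agent's stand-alone contribution. \citet{capitaine} handle hidden data quality by statistical verification. The fair exchange contract of \citet{hakim} needs neither money nor costs. It achieves reciprocity and Pareto optimality, but does not maximize data (Example~\ref{ex:compare}). We know of no earlier cost-independent mechanism that approaches the known-cost optimum.

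\paragraph{Implementation theory.} Using what agents know about each other is a classical idea \citep{cremer,maskin,cmp}. From \citet{am92,am94} we take the plan of eliciting an agent's type with a small incentive, rewarding a neighbor for agreeing with it, and eliminating strategies iteratively; see also \citet{cksx}. Our small incentive is a quadratic form of the rule of \citet{bdm}, and our argument with the smallest surviving contributions follows \citet{mr}. Packing messages into the digits of a number is also an old device \citep{mount,cramton}.

The mechanisms of Abreu and Matsushima collect messages first and then impose lotteries and fines. Even with voluntary participation \citep{jp}, messages precede the outcome. Here an agent's only action is a contribution whose cost is sunk. Every incentive must be financed by the data of other agents, and that data may be missing in precisely the profiles we need to eliminate. This circularity is the main difficulty in our proof.

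\section{Modeling an Individual Agent}\label{sec:single}

Data is divisible, and training on $m$ points gives accuracy $a(m)\in[0,1]$. As in \citet{kgj}, $a=\max(0,b)$ with $b$ concave. The properties we use are that $a$ is continuous, non-decreasing, not identically zero, concave where it is positive, and satisfies $a(0)=0$.

Agent $i$ pays $c_i>0$ per point. Its utility is the accuracy it obtains minus its total cost. Working alone, it achieves
\[
u_i^*=u^*(c_i):=\max_{m\ge0}\{a(m)-c_im\}\ge0 .
\]
We fix a maximizer $m_i^*=m^*(c_i)$, which is at most $1/c_i$. The agent is \emph{viable} if $u_i^*>0$.

\begin{example}[A generalization bound]\label{ex:gen}
The running example of \citet{kgj} is $a(m)=\max(0,a_{opt}-2\sqrt{k/m})$. An agent with cost $c$ is viable when $c<a_{opt}^3/(27k)$. In that case $m^*=(k/c^2)^{1/3}$ and $u^*=a_{opt}-3(kc)^{1/3}$.
\end{example}

\section{Modeling Multiple Agents and an Uninformed Server}\label{sec:multi}

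\subsection{Interaction between agents and server}

There are $n\ge2$ agents. The server announces a Borel map $\cM:\R_{\ge0}^n\to[0,1]^n$, and the agents simultaneously choose contributions $\vm$. Agent $i$ has utility $\cM_i(\vm)-c_im_i$. Throughout, a \emph{mechanism} is required to be individually rational (IR) and feasible, meaning respectively that
\begin{equation}\label{eq:irf}
a(m_i)\le\cM_i(\vm)\qquad\text{and}\qquad\cM_i(\vm)\le a\big(\textstyle\sum_jm_j\big)
\end{equation}
for all $i$ and $\vm$. An uninformed server must use the same map for all cost vectors $\vc$.

We evaluate mechanisms under the correlated version of the solution concept of \citet{bernheim} and \citet{pearce}.

\begin{definition}[Rationalizability]
Nonempty Borel sets $B_1,\dots,B_n\subseteq\R_{\ge0}$ form a \emph{best-response family} if each member of each $B_i$ maximizes agent $i$'s expected utility against some probability distribution on $B_{-i}:=\prod_{j\ne i}B_j$. We call this distribution the \emph{belief} of that member. A profile is \emph{rationalizable} if it lies in $\prod_iB_i$ for some such family.
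\end{definition}

Every pure Nash equilibrium is rationalizable. So is almost every profile drawn from a mixed or correlated equilibrium (Appendix~\ref{app:multi}).

To describe the benchmark, put
\[
w_i(T):=\frac{a(T)-u_i^*}{c_i},\qquad g(T):=\sum_iw_i(T)-T .
\]
Thus $w_i(T)$ is the most that agent $i$ would contribute in return for a model trained on $T$ points. The function $g$ is continuous, is nonnegative at $\sum_jm_j^*$, and tends to $-\infty$. Define
\[
T^{\max}:=\max\{T:g(T)\ge0\},\qquad m_i^{\max}:=w_i(T^{\max}).
\]
Then $m_i^{\max}\ge m_i^*$ and $\sum_im_i^{\max}=T^{\max}$. The vector $\vm^{\max}$ is the largest solution of the equations that define the optimal contributions in \citet{kgj}, taken at $\e=0$. It bounds every mechanism, including those built from the true costs.

\begin{lemma}[Known-cost ceiling]\label{lem:ceiling}
Under any mechanism, every rationalizable profile satisfies $m_i\le m_i^{\max}$ for all $i$.
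\end{lemma}

The \emph{shortfall} of a profile is $T^{\max}-\sum_im_i$. For a rationalizable profile it equals $\|\vm^{\max}-\vm\|_1$.

\subsection{Monotone sharing}

Call a mechanism \emph{pool-monotone} if $\cM_i(\vm)=f_i(m_i,\sum_{j\ne i}m_j)$, where each $f_i$ is non-decreasing in its second argument. Standard federated learning is pool-monotone. So is any fixed reward curve capped at the accuracy of the pooled data, such as accuracy shaping with guessed costs.

\begin{theorem}[Failure of monotone sharing]\label{thm:monotone}
For every $a$ and $\theta\in(0,1)$ there are an $n$ and finitely many cost vectors, each with a viable agent, with the following property. For every pool-monotone mechanism there is one of these vectors at which no pure Nash equilibrium collects $\theta T^{\max}$ or more.
\end{theorem}

\section{Accuracy Shaping with Unknown Costs}\label{sec:main}

\subsection{Mechanism description}

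Each agent will reveal its own cost and forecast the action of the next agent, with indices taken cyclically. The slope of an agent's reward curve is set by the forecast made about it. Its own report affects only a small bonus.

Fix an integer $K\ge2$ and set
\[
\e=1/K,\qquad h=\e^2,\qquad\eta=\e^5,\qquad\delta=\e^7,\qquad\tau=\e^{16}.
\]

\paragraph{Reading a contribution.} The \emph{bulk} of $m_i$ is $x_i:=h\lfloor m_i/h\rfloor$, and $S_i:=\sum_{j\ne i}x_j$. A \emph{head} is a pair $(x,r)$ consisting of a bulk $x\in\{3h,4h,\dots,K\}$ and a \emph{report} $r\in\{\e,2\e,\dots,K\}$. Number the heads $1,\dots,H$, where $H\le K^5$. A contribution is \emph{well-formed} if it equals
\[
\wf{x,r,z}:=x+\delta(K-r)+\tau z
\]
for a head $(x,r)$ and some $z\in\{0,\dots,H\}$. Since $\tau z<\delta\e$ and $\delta(K-r)+\tau z<h$, the representation is unique and the bulk is $x$. If $z\ne0$, the contribution \emph{forecasts} the head numbered $z$. All other contributions make no forecast. Note that $\wf{x,K,0}=x$.

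\paragraph{The reward curve.} For $x\ge0$ and a \emph{price} $\rho\ge0$, let
\[
U(x,\rho):=\max_{0\le t\le x+3h}\{a(t)-\rho t\},\qquad F(x,\rho):=\e+\rho(x+3h)+U(x,\rho).
\]
For a viable cost $\rho$, beyond its stand-alone optimum, this is the line used by \citet{kgj}, shifted left by $3h$ and up by $\e$.

\paragraph{Prices.} A bulk $x$ is \emph{small} if $a(x+3h)<\e$, and \emph{large} otherwise. Agent $j$ is an \emph{anchor} if $m_j=\wf{x_j,r_j,z_j}$ and $U(x_j,r_j+\e)>a(3h)$. Informally, an anchor has reported that it is viable.

If $m_{i-1}$ makes no forecast, put $\rho_i=0$. If it forecasts $(\hat x,\hat r)$, put
\begin{equation}\label{eq:price}
\rho_i=\begin{cases}
0&\text{if $x_i$ is small, $x_i<\hat x$, and no agent $j\ne i$ is an anchor},\\
\hat r+\e&\text{otherwise}.
\end{cases}
\end{equation}
We call the first case the \emph{exception}.

\paragraph{Rewards.} Agent $i$ is \emph{served} if $m_i$ is well-formed, $S_i\ge3h$, and $a(x_i+S_i)\ge\eta$. For a served agent with $m_i=\wf{x_i,r_i,z_i}$, define the main reward and the bonus by
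\begin{align*}
W_i&:=\min\{F(x_i,\rho_i),\ a(x_i+S_i)-\eta\},\\
P_i&:=\tfrac\delta2(K^2-r_i^2)+\tfrac\eta2\,\mathbf 1\{m_{i+1}\text{ is well-formed and its head has number }z_i\}.
\end{align*}
Our mechanism is
\begin{equation}\label{eq:mech}
\cM^\e_i(\vm):=\begin{cases}
\max\{a(m_i),\,W_i+P_i\}&\text{if $i$ is served},\\
a(m_i)&\text{otherwise}.
\end{cases}
\end{equation}
It satisfies \eqref{eq:irf} because $0\le P_i\le\eta$. It involves no costs. It also needs the values of $a$ only on $[0,\sum_jm_j]$, so the server never extrapolates the learning curve beyond the data it holds.

\subsection{Data maximization}

\begin{theorem}[Data maximization with unknown costs]\label{thm:main}
For every accuracy function $a$, every $n\ge2$ and every $L\ge1$ there are $C,\e_0>0$ such that the following hold for $\cM^\e$, for all $\e=1/K\le\e_0$ and all $\vc\in[1/L,L]^n$.
\begin{enumerate}
\item[(i)] If $\max_Tg(T)\ge1/L$, there is a pure Nash equilibrium with $\|\vm-\vm^{\max}\|_1\le C\e$.
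\item[(ii)] If $\max_iu_i^*\ge1/L$, a pure Nash equilibrium exists, and \emph{every} rationalizable profile satisfies $\|\vm-\vm^{\max}\|_1\le C\e$.
\end{enumerate}
\end{theorem}

The number $L$ appears only in the analysis. Part (ii) therefore covers every cost vector with a viable agent once $\e$ is small. If no agent is viable, compare $\sum_i1/c_i$ with $\inf_{T:a(T)>0}T/a(T)$. When the sum is larger, part (i) applies. When it is smaller, $T^{\max}=0$ and there is nothing to collect. Only the case of equality, a null set of cost vectors, is left out. In the limit $\e\to0$ we thus recover the optimum of \citet{kgj}, and under (ii) it is the unique limiting outcome. We do not claim exact uniqueness for fixed $\e$.

Here is the idea of the proof of (ii). For an agent that is sure to be served, the report changes its utility by a constant minus $\frac\delta2(r-c_i)^2$. It therefore reports its cost up to rounding, its neighbor forecasts such a report, and its price slightly exceeds its cost. It then contributes until the accuracy of the pool is exhausted.

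An agent that expects to be served only with probability $p$, however, may report about $c_i/p$. Its neighbor may then forecast an inflated cost. This could let a viable agent contribute too little for the others to be served, which would justify the original doubt. The exception in \eqref{eq:price} breaks this cycle. The anchor condition switches the exception off for agents who can rely on a viable partner.

Rationalizability presumes that the agents know each other's costs. Repeated play can replace this knowledge. Regret matching \citep{hm} uses only an agent's own utility function and the past actions.

\begin{corollary}[Agents who know only their own costs]\label{cor:learning}
Under the hypotheses of Theorem~\ref{thm:main}(ii), suppose that the game is repeated and that each agent $i$ runs regret matching on the finite set consisting of $m_i^*$ and the well-formed contributions. Almost surely, the fraction of rounds with $\|\vm-\vm^{\max}\|_1>C\e$ tends to zero.
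\end{corollary}

\begin{remark}[Vanishing information rent]
At the profiles of Theorem~\ref{thm:main}, agent $i$ has utility at most $a(T^{\max})-c_i(m_i^{\max}-C\e)=u_i^*+O(\e)$. In the limit, agents gain nothing from the server's ignorance.
\end{remark}

\begin{example}[Comparing cost-independent mechanisms]\label{ex:compare}
Take $n$ viable agents with a common cost $c$ in Example~\ref{ex:gen}. Standard federated learning collects $m^*$ points in total, and sharing nothing collects $nm^*$. Fair exchange gives agent $i$ access to $\sum_j\min(m_i,m_j)$ points. At a pure equilibrium with total $T$, its largest contributor requires $na'(T)\ge c$, so $T\le n^{2/3}m^*$. As $\e\to0$, our mechanism collects $y_nnm^*$, where $y_n$ is the largest root of $y+2/\sqrt{ny}=3$. Here $y_n\to3$.
\end{example}

\subsection{Limits of the guarantee}

A \emph{coarse correlated equilibrium} is a distribution over profiles under which no agent gains by switching to a fixed contribution.

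\begin{theorem}[Limits of data maximization]\label{thm:limits}
In parts (b) and (c), assume that $a$ is strictly concave and continuously differentiable where it is positive, as in Example~\ref{ex:gen}.
\begin{enumerate}
\item[(a)] If no agent is viable, $\mathbf 0$ is a Nash equilibrium of every mechanism.
\item[(b)] There are two cost vectors with all agents viable, and $\Delta,\xi_0>0$, with the following property. If one mechanism has pure equilibria of shortfall at most $\xi\le\xi_0$ at both, then $\cM_1$ differs by at least $\Delta$ between two profiles that agree in $m_1$ and are within $\ell_1$ distance $2\xi$. In particular, $\xi=0$ is impossible.
\item[(c)] There are three cost vectors with all agents viable, and $\Delta,\xi_0>0$, with the following property. A mechanism with pure equilibria of shortfall at most $\xi_0$ at the first two has, at the third, a coarse correlated equilibrium whose shortfall is always at least $\Delta$.
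\end{enumerate}
\end{theorem}

\citet{kgj} observed (a) for their own mechanism. It shows that Theorem~\ref{thm:main}(ii) needs a viable agent. By (b), a cost-independent mechanism with error $\xi$ cannot have a Lipschitz constant smaller than $\Delta/(2\xi)$.

\section{Discussion}

In this model, the server's knowledge of the costs has no effect on the supremum of the data it can collect. It is enough that the agents know the costs, or that they adapt to one another by regret matching. What the server gives up is regularity: it can use neither pool-monotone nor uniformly Lipschitz rewards.

Our construction reads contributions at resolution $\e^{16}$ and needs correspondingly precise control of accuracy. We have not optimized these exponents, and the best error for indivisible data or noisy accuracies is open. The guarantee does not cover collusion, or farsighted agents who manipulate a learning process. It would also be interesting to extend it to data that is not exchangeable.

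\newpage
\appendix
\part*{Appendix}

\section{Proofs from Section~\ref{sec:multi} (Multiple Agents and an Uninformed Server)}\label{app:multi}

We first check that a correlated equilibrium, and in particular a mixed one, is concentrated on rationalizable profiles. Let $B_i^0$ be a Borel set of full measure whose members are best responses to the conditional distribution of the other contributions. Let $B_i^{k+1}$ consist of the members of $B_i^k$ whose conditional distribution gives probability one to $B_{-i}^k$. By induction these sets have full measure. The sets $\bigcap_kB_i^k$ then have full measure and form a best-response family.

By IR, contributing $m_i^*$ guarantees utility $u_i^*$. Hence, in any best-response family,
\begin{equation}\label{eq:outside}
\text{each $m\in B_i$ earns at least $u_i^*$ under its belief, and so $m\le1/c_i$.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ceiling}]
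Let $s_i=\sup B_i$ and $T=\sum_is_i$. Feasibility and \eqref{eq:outside} give $u_i^*\le a(T)-c_im$ for all $m\in B_i$, so $s_i\le w_i(T)$. Summing gives $g(T)\ge0$. Thus $T\le T^{\max}$ and $s_i\le w_i(T^{\max})$.
\end{proof}

The next lemma locates approximate roots of $g$.

\begin{lemma}\label{lem:stable}
Suppose that $t\le T$, $g(t)\ge\kappa$ and $g(T)\le\xi$, where $0\le\xi<\kappa$. Then $T^{\max}-T\le T^{\max}\xi/\kappa$, and $a(s)-c_is$ is non-increasing on $[T,\infty)$ for every $i$.
\end{lemma}
\begin{proof}
Since $g(t)>0$, we have $a(t)>0$ and $t<T^{\max}$. In particular $g$ is concave on $[t,\infty)$. The first claim is trivial if $T>T^{\max}$. Otherwise it follows from $g(T)\ge\kappa(T^{\max}-T)/(T^{\max}-t)$.

Since $g(T)<g(t)$, concavity makes $g$ non-increasing on $[T,\infty)$. The slopes of $a$ there are consequently at most $(\sum_j1/c_j)^{-1}\le c_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
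Fix a viable cost $c_1$. Put $\alpha=a(m_1^*)>0$ and $\beta=\theta\alpha/4$, and take an integer $N>1+2/\beta$. Since $u^*(1/v)\le a(v)$, we can choose $v_N>0$ with $u^*(1/v_N)\le\alpha/2$. Set $v_k=\beta v_{k+1}/2$ for $1\le k<N$, and choose $n$ so that
\[
\beta(n-1)v_1\ge1/c_1+v_N .
\]
In the $k$th cost vector, agent $1$ has cost $c_1$ and all others have cost $1/v_k$. Since $T^{\max}\ge m_1^*$, each of the others has $m_j^{\max}\ge\alpha v_k/2$.

Suppose that for every $k$ some pure equilibrium $\ve^k$ collects at least $\theta T^{\max}\ge2\beta(n-1)v_k$. By \eqref{eq:outside}, $e_1^k\le1/c_1$ and $e_j^k\le v_k$ for $j\ge2$. The average of $e_j^k$ over $j\ge2$ is therefore at least $\beta v_k$. Also, for $j\ge2$ and $k<N$,
\[
\sum_{l\ne j}e_l^{k+1}\ge2\beta(n-1)v_{k+1}-v_N\ge(n-1)v_k+1/c_1\ge\sum_{l\ne j}e_l^k .
\]
By pool-monotonicity, agent $j$ could obtain accuracy at least $\cM_j(\ve^k)$ by deviating from $\ve^{k+1}$ to $e_j^k$. Hence
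\[
\cM_j(\ve^{k+1})-\cM_j(\ve^k)\ge(e_j^{k+1}-e_j^k)/v_{k+1}.
\]
The average accuracy of agents $2,\dots,n$ thus rises by at least $\beta/2$ in each of $N-1$ steps. This is impossible for accuracies in $[0,1]$.
\end{proof}

\section{Proofs from Section~\ref{sec:main} (Accuracy Shaping with Unknown Costs)}

In the proof of Theorem~\ref{thm:main}, constants in $O(\cdot)$ depend only on $a,n,L$, and $\e$ is small in terms of these. In particular $K\ge L+1$ and $a(5h)\le1/(4L)$.

We begin with some properties of the mechanism. The function $U$ is nonnegative, non-decreasing in $x$ and non-increasing in $\rho$. It is at most $u_i^*$ when $\rho\ge c_i$. Writing
\[
F(x,\rho)=\e+\max_{0\le t\le x+3h}\{a(t)+\rho(x+3h-t)\}
\]
shows that $F$ is non-decreasing in $\rho$. For $0\le\rho\le K+\e$ we have
\begin{gather}
F(x+h,\rho)\ge F(x,\rho)+\rho h,\label{eq:slope}\\
\e+a(x+3h)\le F(x,\rho)\le U(x,\rho)+\rho x+5\e.\label{eq:F}
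\end{gather}
A well-formed contribution of bulk $x$ receives accuracy at most $F(x,\rho_i)+\eta$. In the other direction,
\begin{equation}\label{eq:floor}
\text{if $S_i\ge3h$, it receives at least $a(x+3h)-\eta$.}
\end{equation}
Indeed, if the agent is served this is a lower bound on $W_i$, and otherwise it is negative. Finally, for a well-formed contribution, being served and the values of $\rho_i$ and $W_i$ do not depend on $r_i$ or $z_i$.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

Let $r_i$ be a report nearest to $c_i$, and put $F_i(y)=F(y,r_i+\e)$. Since $c_i<r_i+\e\le c_i+3\e/2$, the function $F_i(y)-c_iy$ is non-decreasing. By \eqref{eq:F}, there is a constant $C_0$ such that
\begin{equation}\label{eq:Fi}
F_i(y)\le u_i^*+c_iy+C_0\e\qquad(0\le y\le L).
\end{equation}

\paragraph{Step 1: a starting point.} Let $t$ maximize $g$, so that $g(t)\ge1/L$. Then $t\ge m_i^*$ for all $i$. Otherwise $a(m_i^*)-a(t)\ge c_i(m_i^*-t)>0$, which gives $g(m_i^*)>g(t)$ because $c_i\sum_j1/c_j>1$.

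For all $i,j$, the inequality $u_j^*\ge a(m_i^*)-c_jm_i^*$ now yields
\[
w_j(t)\le m_i^*+\frac{a(t)-a(m_i^*)}{c_j}\le L^2\Big(m_i^*+\frac{a(t)-a(m_i^*)}{c_i}\Big)=L^2w_i(t).
\]
As $\sum_jw_j(t)\ge t+1/L$, we get $w_i(t)\ge1/(nL^3)$ for every $i$.

\paragraph{Step 2: the bulks.} Let $Q$ be the set of $\vx\in\{3h,4h,\dots\}^n$ satisfying
\begin{equation}\label{eq:Q}
a\big(\textstyle\sum_jx_j\big)-\eta\ge F_i(x_i-h)+c_ih\qquad\text{for all }i.
\end{equation}
The right side is at least $c_ix_i$. Hence $x_i\le L$ on $Q$, and $Q$ is finite.

Round each $w_i(t)-L(C_0+1)\e$ down to a multiple of $h$. By Step 1, the resulting coordinates are at least $3h$ and have sum at least $t$. By \eqref{eq:Fi}, the right side of \eqref{eq:Q} is then at most $a(t)-\e$. So this vector belongs to $Q$.

Choose $\vx\in Q$ with the largest sum $T$. Then $T\ge t$. Raising $x_i$ by $h$ preserves the constraints of the other agents, so it must violate that of agent $i$:
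\begin{equation}\label{eq:maximal}
a(T+h)-\eta<F_i(x_i)+c_ih .
\end{equation}
Together with \eqref{eq:Fi}, this gives $w_i(T)\le x_i+O(\e)$, and hence $g(T)\le O(\e)$. By Lemma~\ref{lem:stable}, $T\ge T^{\max}-O(\e)$ and $a(s)-c_is$ is non-increasing for $s\ge T$.

\paragraph{Step 3: optimality of the bulks.} Put $S_i=T-x_i$ and
\[
v(y)=\min\{F_i(y),\ a(y+S_i)-\eta\}-c_iy .
\]
By \eqref{eq:slope} and \eqref{eq:Q},
\begin{equation}\label{eq:down}
v(x_i)\ge F_i(x_i-h)-c_i(x_i-h)\ge v(y)\qquad(0\le y\le x_i-h).
\end{equation}
By \eqref{eq:maximal} and the monotonicity of $a(s)-c_is$, we have $v(x_i)\ge a(T+h)-\eta-c_i(x_i+h)$. Using that monotonicity again,
\begin{equation}\label{eq:up}
v(x_i)\ge a(y+S_i)-\eta-c_iy\ge v(y)\qquad(y\ge x_i+h).
\end{equation}
Thus $x_i$ maximizes $v$ over multiples of $h$.

We also have $v(x_i)\ge u_i^*$. If $m_i^*\le x_i+2h$, this follows from \eqref{eq:down}, since $F_i(x_i-h)\ge F(x_i-h,c_i)$ and $U(x_i-h,c_i)=u_i^*$. Otherwise, taking $y=m_i^*-h$ in \eqref{eq:up} gives $v(x_i)\ge u_i^*+c_ih-\eta\ge u_i^*$.

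\paragraph{Step 4: the equilibrium.} Let $m_i=\wf{x_i,r_i,z_i}$, where $z_i$ is the number of $(x_{i+1},r_{i+1})$. Every agent is served, by \eqref{eq:Q}. Its bulk equals the forecast bulk, so its price is $r_i+\e$. The bonus for report $r$ and forecast number $z$, net of the data they require, is
\[
\psi(r,z)=\tfrac\delta2\big[(K-c_i)^2-(r-c_i)^2\big]+\tfrac\eta2\mathbf 1\{z=z_i\}-c_i\tau z .
\]
This is maximized at $(r_i,z_i)$, and the maximum is at least $\psi(K,0)=0$. Agent $i$ earns at least $v(x_i)+\psi(r_i,z_i)\ge u_i^*$.

An unserved deviation earns at most $u_i^*$. A served deviation $\wf{y,r,z}$ has price $r_i+\e$ or $0$, so it earns at most $\max\{u_i^*,\,v(y)+\psi(r,z)\}$. Neither is profitable. Thus $\vm$ is a pure equilibrium with total at least $T^{\max}-O(\e)$, and Lemma~\ref{lem:ceiling} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

Relabel cyclically so that agent $1$ has the least cost. Then $u_1^*=\max_iu_i^*\ge1/L$. Let $t_0=\min\{t:a(t)\ge1/(2L)\}>0$.

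Suppose that $a(t)-c_1t\ge u_1^*-\zeta$, where $0\le\zeta\le1/(2L)$. Then $t\ge t_0$ and $w_j(t)\ge(c_1t-\zeta)/c_j$ for every $j$. Therefore
\begin{equation}\label{eq:margin}
g(t)\ge t_0/L^2-nL\zeta .
\end{equation}
Taking $t=m_1^*$ and $\zeta=0$, we obtain a pure equilibrium from part (i), applied with a larger $L$.

Now fix a best-response family $(B_i)$. All its members are at most $L$. Put $D=nL$, and note that $a(D)\ge1/L$. Call agent $i$ \emph{supplied} if $S_i\ge3h$ at every profile in $B_{-i}$.

\begin{lemma}[Reports and forecasts]\label{lem:digits}
Let $\wf{x,r,z}\in B_i$, and suppose that $i$ is supplied or that $x$ is small. Let $p$ be the probability of being served under the belief of this member.
\begin{enumerate}
\item[(a)] Whenever a well-formed contribution of agent $i$ with bulk $x$ is served, it receives exactly $W_i+P_i$.
\item[(b)] $p(r-\e/2)\le c_i$.
\item[(c)] If $i$ is supplied, then $r\ge c_i-\e/2$, and either $z=0$ or $z$ is the number of the head of a member of $B_{i+1}$.
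\item[(d)] If $p=1$ and all members of $B_{i+1}$ are well-formed, then $z\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first claim that $a(D)-a(x+2h)\ge h/(2L)$. If $x$ is small or $x=3h$, this holds because $a(x+2h)\le1/(2L)$. Otherwise $i$ is supplied and $x-h$ is well-formed. By \eqref{eq:floor}, contributing $x-h$ earns at least $a(x+2h)-\eta-c_i(x-h)$. Our member earns at most $a(D)-c_ix$. Hence $a(D)-a(x+2h)\ge c_ih-\eta\ge h/(2L)$, as claimed.

In particular $D>x+2h$. By concavity, either $a(x+h)=0$ or
\begin{equation}\label{eq:slack}
a(x+2h)-a(x+h)\ge\frac{h^2}{2LD}\ge\eta .
\end{equation}
In both cases a served agent has $a(x+S_i)-\eta\ge a(x+h)$. With \eqref{eq:F} this gives $W_i\ge a(x+h)$, which proves (a).

Let $q(z')$ be the probability that the agent is served and that $m_{i+1}$ is well-formed with head number $z'$. Thus $q(0)=0$. By (a), the expected utility of $\wf{x,r',z'}$ is a constant plus
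\begin{equation}\label{eq:digits}
\delta\Big[\frac p2(K^2-r'^2)-c_i(K-r')\Big]+\frac\eta2q(z')-c_i\tau z'+(1-p)\,a(\wf{x,r',z'}).
\end{equation}

For (b), the case $r=\e$ is immediate. Otherwise, replacing $r$ by $r-\e$ changes the first term by $\delta\e[p(r-\e/2)-c_i]$ and does not lower the last. Optimality gives (b).

For (c), the last term of \eqref{eq:digits} vanishes. Indeed, if $i$ is supplied and $p<1$, then $a(x+3h)<\eta$. So \eqref{eq:slack} fails and $a(x+h)=0$. If $r=K$, the bound on $r$ is immediate. Otherwise, replacing $r$ by $r+\e$ changes the utility by $\delta\e[c_i-p(r+\e/2)]$, so $c_i\le r+\e/2$. If $z\ne0$, then $q(z)>0$, since otherwise $z'=0$ would be strictly better. This proves (c).

For (d), some $z'$ has $q(z')\ge1/H\ge\e^5$. It improves on $0$ by at least $\e^{10}/2-L\e^{11}>0$.
\end{proof}

\paragraph{Step 1: every agent other than $1$ is supplied.} A contribution below $3h$ is not well-formed, so it earns at most $a(3h)$. By \eqref{eq:outside},
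\begin{equation}\label{eq:supply}
u_j^*>a(3h)\quad\Longrightarrow\quad B_j\subseteq[3h,L],\ \text{ and all agents other than $j$ are supplied.}
\end{equation}
This applies to $j=1$.

\paragraph{Step 2: every member of $B_1$ has large bulk.} A contribution with small bulk that is not well-formed earns less than $\e$, so it is not in $B_1$. Suppose that $B_1$ has well-formed members with small bulk. Among these finitely many members, choose $\wf{x,r,z}$ with the largest report. We claim that, against every profile in $B_{-1}$, its price is at most
\[
\bar\rho:=\max\{r,\ c_1+\e/2\}+\e .
\]

Suppose the price is nonzero. Then agent $n$ forecasts a head $(\hat x,\hat r)$. By Step 1 and Lemma~\ref{lem:digits}(c), this is the head of a member of $B_1$. If $\hat x$ is small, then $\hat r\le r$ by the choice of $r$.

If $\hat x$ is large, then $x<\hat x$. Since the exception did not apply, some $j\ne1$ is an anchor at this profile. Lemma~\ref{lem:digits}(c) gives $r_j+\e\ge c_j$, so
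\[
u_j^*\ge U(x_j,r_j+\e)>a(3h).
\]
By \eqref{eq:supply}, agent $1$ is supplied. The member of $B_1$ with head $(\hat x,\hat r)$ is therefore served with probability one, and Lemma~\ref{lem:digits}(b) gives $\hat r\le c_1+\e/2$. This proves the claim.

Let $p$ be the probability that $\wf{x,r,z}$ is served under its own belief. Lemma~\ref{lem:digits}(b) implies $p\bar\rho\le c_1+3\e/2$. Since $x$ is small, \eqref{eq:F} bounds its accuracy by $\bar\rho x+7\e$ when served. Its accuracy is at most $\e$ otherwise. Its expected utility is thus at most
\[
(p\bar\rho-c_1)x+7\e\le(3L/2+7)\e<u_1^*,
\]
contradicting \eqref{eq:outside}.

\paragraph{Step 3: all members are well-formed and served.} For small $\e$, uniformly over $c_i\le L$,
\begin{equation}\label{eq:tiny}
m_i^*<4h\quad\Longrightarrow\quad u_i^*\le4Lh .
\end{equation}
This is clear if $a$ vanishes near $0$. Otherwise $a$ is concave on $[0,\infty)$. If its right derivative at $0$ is at most $L$, then $u_i^*\le a(m_i^*)\le4Lh$. If that derivative exceeds $L$, then $a(m)-Lm$ is strictly increasing on a fixed interval starting at $0$, so $m_i^*\ge4h$ for small $\e$.

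A contribution that is not well-formed earns at most $u_i^*$. To exclude it, we need only find a contribution that earns more than $u_i^*$ throughout $B_{-i}$.

\emph{Case 1: $i$ is supplied and $m_i^*\ge4h$.} Let $y$ be the multiple of $h$ in $(m_i^*-2h,\,m_i^*-h]$. It is well-formed. By \eqref{eq:floor}, it earns at least $u_i^*+c_ih-\eta>u_i^*$.

\emph{Case 2: $i\ne1$ and $m_i^*<4h$.} By Steps 1 and 2, the contribution $3h$ is served and $a(3h+S_i)\ge\e$. By \eqref{eq:F} and \eqref{eq:tiny}, it earns at least $\e-\eta-3Lh>4Lh\ge u_i^*$.

These cases cover all $i\ne1$. Their contributions are therefore at least $3h$, so agent $1$ is supplied too. Case 1 then applies to agent $1$, because $a(m_1^*)\ge1/L>a(5h)$. Finally, the bulks of any profile in $\prod_iB_i$ sum to at least $x_1+3h$, and $x_1$ is large. Hence everyone is served.

\paragraph{Step 4: prices are accurate.} Lemma~\ref{lem:digits} now applies to all members, with $p=1$. Every report is within $\e/2$ of the true cost, and every member of $B_{i-1}$ forecasts the head of a member of $B_i$. Unless the exception applies, we therefore have
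\begin{equation}\label{eq:accurate}
c_i+\e/2\le\rho_i\le c_i+3\e/2 .
\end{equation}
For $\wf{x,r,z}\in B_1$, \eqref{eq:outside} gives $u_1^*\le F(x,c_1+3\e/2)+\eta-c_1x$. By \eqref{eq:F},
\begin{equation}\label{eq:nearsolo}
U(x,c_1+3\e/2)\ge u_1^*-O(\e).
\end{equation}
Since $r+\e\le c_1+3\e/2$, it follows that $U(x,r+\e)>a(3h)$. So agent $1$ is always an anchor.

Consequently, against $B_{-i}$, the exception never applies to an agent $i\ne1$, whatever it contributes. Nor does it apply to agent $1$ as long as its bulk is large.

\paragraph{Step 5: the smallest bulks are nearly optimal.} Let $\ell_i$ be the smallest bulk of a member of $B_i$, and put $T=\sum_i\ell_i$. Compare a member $\wf{\ell_i,r,z}$ with the deviation $\wf{\ell_i+h,r,z}$. Against each profile in $B_{-i}$, both are served and receive the same bonus. They also have the same price, which satisfies \eqref{eq:accurate}.

Suppose that $a(\ell_i+h+S_i)-\eta\ge F(\ell_i+h,\rho_i)$ at all these profiles. By Lemma~\ref{lem:digits}(a) and \eqref{eq:slope}, the deviation would always gain at least $(\rho_i-c_i)h\ge\e h/2$. This is impossible. At some profile, therefore,
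\[
a(T)\le a(\ell_i+h+S_i)<F(\ell_i+h,\rho_i)+\eta\le u_i^*+c_i\ell_i+O(\e),
\]
where the last step uses \eqref{eq:F} and \eqref{eq:accurate}. Thus $w_i(T)\le\ell_i+O(\e)$ for every $i$, and $g(T)\le O(\e)$.

By \eqref{eq:nearsolo} with $x=\ell_1$, some $t\le\ell_1+3h\le T$ satisfies $a(t)-c_1t\ge u_1^*-O(\e)$. By \eqref{eq:margin}, $g(t)\ge t_0/(2L^2)$. Since $T^{\max}\le D$, Lemma~\ref{lem:stable} gives $T\ge T^{\max}-O(\e)$. Every profile in $\prod_iB_i$ has total at least $T$, and Lemma~\ref{lem:ceiling} completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:learning}}

The proof of Lemma~\ref{lem:ceiling} and the analysis of best-response families above compare a member of $B_i$ only with $m_i^*$ and with well-formed contributions. They therefore apply unchanged to the finite game in the corollary. Every correlated equilibrium of that game is thus supported on profiles with $\|\vm-\vm^{\max}\|_1\le C\e$.

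The main theorem of \citet{hm} states that, if all players of a finite game use regret matching, the empirical distribution of play converges almost surely to the set of correlated equilibria. The corollary follows.\qed

\subsection{Proof of Theorem~\ref{thm:limits}}

\paragraph{Part (a).} If the others contribute nothing, feasibility bounds agent $i$'s utility by $u_i^*=0$. Contributing nothing attains this bound.

\medskip
For the remaining parts, fix a viable cost $\lambda_0$. The function $a$ is strictly increasing where it is positive. For $\lambda$ near $\lambda_0$, the maximizer $m^*(\lambda)$ is unique and continuous, $a'(m^*(\lambda))=\lambda$, and $(u^*)'(\lambda)=-m^*(\lambda)$.

When all agents have cost $\lambda$, write $\mu(\lambda)$ for the common value of $m_i^{\max}$. Then
\[
\mu(\lambda)\ge\frac{a(nm^*(\lambda))-u^*(\lambda)}{\lambda}>m^*(\lambda).
\]
The last two expressions are continuous. Hence
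\begin{equation}\label{eq:gap}
\mu(\lambda)>m^*(\lambda')\qquad\text{for all $\lambda,\lambda'$ sufficiently near $\lambda_0$.}
\end{equation}

\paragraph{Part (b).} Let $\vc=(\lambda_0,\dots,\lambda_0)$, $\mu=\mu(\lambda_0)$ and $T=n\mu$. For small $s>0$, put $\vm'=(\mu+s,\mu,\dots,\mu)$. The derivative of $u^*(\lambda)+\lambda\mu$ at $\lambda_0$ is positive by \eqref{eq:gap}. The implicit function theorem therefore gives $\vc'$ near $\vc$ with
\[
a(T+s)=u^*(c_j')+c_j'm_j'\qquad\text{for all }j.
\]
For the costs $\vc'$ we have $g(T+s)=0$. We also have $g(m^*(\lambda_0))>0$ by continuity, since this value is $(n-1)m^*(\lambda_0)$ for $\vc$. Lemma~\ref{lem:stable} with $\xi=0$ shows that $\vm'$ is the optimum for $\vc'$. As $a'(T)<\lambda_0$, we can fix $s$ small enough that
\[
2\Delta:=a(T)-c_1'\mu-u^*(c_1')=c_1's-\big(a(T+s)-a(T)\big)>0 .
\]

Let $\ve$ and $\ve'$ be pure equilibria for $\vc$ and $\vc'$ with shortfall at most $\xi$. By Lemma~\ref{lem:ceiling}, $\|\ve_{-1}-\ve'_{-1}\|_1\le2\xi$. By \eqref{eq:outside},
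\[
\cM_1(\ve)\ge u^*(\lambda_0)+\lambda_0(\mu-\xi)=a(T)-\lambda_0\xi .
\]
At $\ve'$, agent $1$ earns at most $a(T+s)-c_1'(m_1'-\xi)=u^*(c_1')+c_1'\xi$. It does not gain by deviating to $e_1\le\mu$, so
\[
\cM_1(e_1,\ve'_{-1})\le u^*(c_1')+c_1'\xi+c_1'\mu=a(T)-2\Delta+c_1'\xi .
\]
The claim follows with $\xi_0=\Delta/(\lambda_0+c_1')$.

\paragraph{Part (c).} For $\lambda'<\lambda$ near $\lambda_0$, \eqref{eq:gap} gives
\[
a(n\mu(\lambda))-\lambda'\mu(\lambda)=u^*(\lambda)+(\lambda-\lambda')\mu(\lambda)>u^*(\lambda)+(\lambda-\lambda')m^*(\lambda')\ge u^*(\lambda').
\]
Thus $g(n\mu(\lambda))>0$ for the common cost $\lambda'$, and $\mu(\lambda')>\mu(\lambda)$. Choose nearby costs $\lambda_0<\lambda_1<\lambda_2$ and write $\mu_k=\mu(\lambda_k)$. Then $\mu_0>\mu_1>\mu_2$. By \eqref{eq:gap},
\[
\kappa:=\min_{k=1,2}\min\{\lambda_k-\lambda_0,\ \lambda_0-a'(n\mu_k)\}>0 .
\]

For $k=1,2$, let $\ve^k$ be a pure equilibrium with shortfall at most $\xi_0$ for the common cost $\lambda_k$. Consider an agent $i$ with cost $\lambda_0$ that deviates from $\ve^k$ to $y$. If $y\le e_i^k$, the equilibrium condition for $\lambda_k$ bounds its gain by $-(\lambda_k-\lambda_0)(e_i^k-y)$. If $y\ge e_i^k$, then feasibility, Lemma~\ref{lem:ceiling}, concavity and \eqref{eq:outside} give
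\[
\cM_i(y,\ve^k_{-i})\le a(n\mu_k)+a'(n\mu_k)(y-e_i^k),\qquad\cM_i(\ve^k)\ge a(n\mu_k)-\lambda_k\xi_0 .
\]
In both cases the gain is at most $\lambda_2\xi_0-\kappa|y-e_i^k|$.

Against the uniform distribution on $\{\ve^1,\ve^2\}$, every fixed deviation therefore gains at most
\[
\lambda_2\xi_0-\tfrac\kappa2|e_i^1-e_i^2|\le\lambda_2\xi_0-\tfrac\kappa2(\mu_1-\mu_2-\xi_0),
\]
which is negative for small $\xi_0$. This distribution is a coarse correlated equilibrium for the common cost $\lambda_0$. Both of its profiles have shortfall at least $\Delta:=n(\mu_0-\mu_1)>0$.\qed

\end{document}
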